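# Unique Recovery from Selection Bias using Marginal Structure in Logistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample selected on a discrete outcome $W$ reveals $p(x\mid w)$ but not $p(x,w)$. Evans and Didelez showed that, if $p(w\mid x)$ is unrestricted, then $l$ algebraic constraints on $p(x)$ generically leave finitely many candidates for $p(x,w)$ exactly when $W$ has at most $l+1$ levels. We allow $p(w\mid x)$ to follow any multinomial logistic regression, and we count the candidates. If the covariates distinguish the values of $X$, the threshold for finiteness is unchanged, even for a single scalar covariate. One further constraint gives generic uniqueness for every irreducible marginal model, with one exception: when $W$ is binary and the constraints have a reflection symmetry, there are exactly two candidates. Without the further constraint there can be arbitrarily many. The results extend to all choices of covariates once $l$ is replaced by an explicit rank.

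## 1 Introduction

In a case-control study the investigator fixes the numbers of cases and controls, so the sample proportions say nothing about prevalence. Known structure in the population distribution of the covariates can restore this information, because a wrong prevalence tends to violate that structure.

The general theorem of this kind, due to Evans and Didelez [9], assumes that the outcome depends on the covariates in a completely unrestricted way, and concludes that there are finitely many solutions. In applications one usually fits a logistic regression and wants a single solution. Most logistic models have measure zero among the unrestricted ones, so generic statements about the latter do not apply to them. The following example shows that the difference matters.

**Example 1.1.** Let $X=(X_1,X_2,X_3)$, where $X_1,X_2\in\{-1,1\}$ are independent given a stratum $X_3$ with $d_3$ levels. Let $W$ be binary, with

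$$\operatorname{logit}p(w=1\mid x)=\alpha+\eta(x),\qquad \eta(x)=\beta_{x_3}x_1+\gamma_{x_3}x_2 .$$

There are $d_3$ constraints with which to find one unknown prevalence. Replacing $\alpha$ by $-\alpha$ while keeping $p(x\mid w)$ fixed multiplies $p(x)$ by a constant times

$$\rho(\eta)=\frac{1+e^{-\alpha+\eta}}{1+e^{\alpha+\eta}} .$$

Since $\rho(\eta)\rho(-\eta)=e^{-2\alpha}$, the odds ratio between $X_1$ and $X_2$ is unchanged in every stratum. So for $\alpha\ne0$ there is a second solution, however many strata there are.

For a numerical instance take one stratum, and list its cells in the order $++,+-,-+,--$. Suppose the cases have distribution $(15,10,10,6)/41$ and the controls $(15,20,20,24)/79$. Prevalence $41/120$ gives the population table $(1,1,1,1)/4$, and prevalence $164/243$ gives $(25,20,20,16)/81$. Both tables satisfy independence.

We prove that, once there are more constraints than unknowns, a reflection of this kind is the only obstruction to generic uniqueness. It never produces more than two solutions, and it ceases to be an obstruction when the outcome has three or more unordered levels.

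### 1.1 Previous Work and Set-Up

When $p(x)$ is unrestricted, case-control data identify the slopes of a logistic regression but not its intercepts [13]. Chatterjee and Carroll [6] observed that gene–environment independence can make the intercept identifiable, and Chen [7] studies identifiability under biased sampling through odds ratio representations. Other work recovers the intercept from external information [14]. Graphical approaches to selection include [3, 8].

Our starting point is Theorem 3.2 of [9]. It states that if the marginal model has codimension $l$ and $p(w\mid x)$ is unrestricted, then the set of solutions generically has dimension $\max(0,d_w-1-l)$, where $d_w$ is the number of levels of $W$. Armen and Evans [2] study the constraints that such models impose on the selected data. In the unrestricted case, uniqueness for $d_w\le l$ can be deduced from the classical theory of generic projections [11]; a related dimension count for mixtures under marginal independence appears in [12]. These arguments perturb the tables $p(x\mid w)$ freely, which a regression model does not permit. We know of no earlier classification for general marginal models under logistic regression.

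The proof borrows several ideas. The comparison of tangent spaces is a form of Terracini's lemma for Hadamard products [4]. Lemma A.1 is the analogue for tori of a theorem of Weissauer [15] on abelian varieties. The boundary argument in Lemma A.2 is familiar from the theory of maximum likelihood degrees [5], and the monodromy argument in Lemma A.4 adapts the proof of the uniform position theorem [1, Chapter III]. We prove the versions that we need.

Throughout, $X$ takes $d_x$ values and $W$ takes values in $\{0,\dots,n\}$, where $n=d_w-1\ge1$. All distributions are strictly positive. The marginal model $\mathcal M_X$ is the set of distributions of $X$ satisfying some polynomial equations, and its Zariski closure is assumed irreducible. Given covariates $t(x)\in\mathbb R^m$, the *logistic model* $\mathcal M$ consists of the distributions $p(x)p(w\mid x)$ with $p(x)\in\mathcal M_X$ and

$$p(w\mid x)=\frac{\exp\{\alpha_w+\beta_w\cdot t(x)\}}{\sum_v\exp\{\alpha_v+\beta_v\cdot t(x)\}},\qquad \alpha_w\in\mathbb R,\ \ \beta_w\in\mathbb R^m. \tag{1}$$

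Taking $t(x)$ to be the indicator vector of $x$ gives the setting of [9]. We also treat the *adjacent-categories model*, in which $\beta_w=w\beta$ for a single vector $\beta$. For binary $W$ the two models coincide.

Section 2 gives the definitions, and Section 3 states and proves the main theorem. Section 4 shows that its threshold is sharp, Section 5 applies it to independence constraints, and Section 6 discusses its limits. Auxiliary lemmas are proved in the appendix.

## 2 Identifiability

The *fibre* of $p\in\mathcal M$ is the set of $q\in\mathcal M$ with $q(x\mid w)=p(x\mid w)$. Following [9], a property holds *generically* if it holds outside a proper algebraic subset of $\mathcal M$. The model is *generically identifiable* if its fibres are generically single points.

Let $\mathbb T=(\mathbb C^*)^{d_x}/\mathbb C^*$, and let $M$ be the Zariski closure of $\mathcal M_X$ in $\mathbb T$. Any distribution with the same conditional as $p$ is proportional to $\mu_wp(x,w)$ for some $\mu>0$, and this reweighting changes only the intercepts in (1). The fibre is therefore the set of positive points of

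$$F_{\mathbb C}(p)=\Big\{\mu\in\mathbb P^n:\ \sum_w\mu_w\,p(\cdot,w)\in M\Big\}. \tag{2}$$

At a smooth point $p$ of $M$, let $N_p$ be the span of the vectors

$$\nu(x)=p(x)\,\frac{\partial\phi}{\partial p(x)},$$

where $\phi$ ranges over the homogeneous polynomials vanishing on $M$. Equivalently, $N_p$ consists of the vectors $\nu$ with zero sum such that $\nu\cdot d\log p$ vanishes on the tangent space of $M$. Its dimension is the codimension $l$ of $M$.

Write $\mathcal T$ for the set of values of $t$. Define $t_*\nu(\tau)=\sum_{x:\,t(x)=\tau}\nu(x)$, which is zero for $\tau\notin\mathcal T$.

**Definition 2.1.** The *effective number of constraints* is $l_t=\max_p\dim t_*N_p$, the maximum being over smooth points of $M$. The pair $(\mathcal M_X,t)$ is *reflective* if there is a $c\in\mathbb R^m$ such that

$$t_*\nu(\tau)=t_*\nu(c-\tau)$$

for all $\tau\in\mathbb R^m$, all smooth $p$ and all $\nu\in N_p$.

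If $t$ is injective then $l_t=l$. Reflectivity has the following interpretation.

**Lemma 2.2.** *The pair $(\mathcal M_X,t)$ is reflective with respect to $c$ if and only if $\mathcal M_X$ is closed under reweighting by $\rho(t(x))$, for every positive function $\rho$ with $\rho(\tau)\rho(c-\tau)$ constant.*

*Proof.* Up to an additive constant, $\log\rho$ is an arbitrary function $h$ with $h(c-\tau)=-h(\tau)$. Reflectivity says that each such $h(t(x))$ is orthogonal to every $N_p$. This means that the vector field $p(x)h(t(x))$ is tangent to $M$, or equivalently that its flow preserves $M$. Finally, $\mathcal M_X$ is the set of positive points of $M$ and is Zariski dense in $M$. □

## 3 General Marginal Models

**Theorem 3.1.** *Let $\mathcal M$ be the logistic model with any irreducible marginal model $\mathcal M_X$ and any covariates $t$.*

*(i) The fibre generically has dimension $\max(0,d_w-1-l_t)$.*

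*(ii) If $3\le d_w\le l_t$, then $\mathcal M$ is generically identifiable.*

*(iii) If $2=d_w\le l_t$, then $\mathcal M$ is generically identifiable unless $(\mathcal M_X,t)$ is reflective. In the reflective case the fibre generically has exactly two points. Writing the log odds as $\alpha+\beta\cdot t(x)$, their intercepts are $\alpha$ and $-\alpha-\beta\cdot c$.*

*(iv) Part (i) also holds for the adjacent-categories model. For $d_w\le l_t$, that model is generically identifiable if and only if $(\mathcal M_X,t)$ is not reflective.*

The proof of uniqueness runs as follows. A second solution gives two critical points of a signed log-likelihood which have the same derivative with respect to the slopes. This property survives specialization of the slopes to an arithmetic progression, where the critical points are described by the zeros of one rational function. There it forces a reflection. Moving the slopes away from the progression then rules out the reflection when $d_w\ge3$.

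### 3.1 An Algebraic Formulation

We may assume that $\mathcal T\subset\mathbb Z^m$. Indeed, the additive group generated by $\mathcal T$ has a basis $v_1,\dots,v_k$, and we can replace $t(x)$ by its integer coordinates in this basis. Distinct exponential functions are linearly independent, so the points $(e^{\beta\cdot v_i})_{i\le k}$ are Zariski dense in $(\mathbb C^*)^k$. The original model is therefore Zariski dense in the new one. The fibres (2), the number $l_t$ and reflectivity are unchanged.

Put $b_w=e^{\beta_w}$ coordinatewise, put $\lambda_w=e^{\alpha_w}$, and allow complex values. Then $b=(b_0,\dots,b_n)$ ranges over a torus $B$. For the logistic model with $n\ge2$ this is all of $((\mathbb C^*)^m)^{n+1}$. For the adjacent-categories model, and whenever $n=1$, it is the subtorus $b_w=b_1^w$. Define

$$s_\lambda(\tau)=\sum_w\lambda_wb_w^\tau,\qquad \Psi(p,b,\lambda)=\Big(\frac{p(x)}{s_\lambda(t(x))},\ b\Big)\in\mathbb T\times B .$$

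The domain $\mathcal P$ of $\Psi$ is the open subset of $M\times B\times\mathbb P^n$ on which $s_\lambda$ has no zero in $\mathcal T$. It is irreducible, and the positive parameter values are Zariski dense in it.

When all $\lambda_w\ne0$, the substitution $\lambda'_w=\mu_w\lambda_w$ identifies the fibre of $\Psi$ with the set (2) for the table $p(x)\lambda_wb_w^{t(x)}/s_\lambda(t(x))$. The tables coming from a dense open subset of $\mathcal P$ include all of $\mathcal M$ outside a proper algebraic subset. So it is enough to study the generic fibre of $\Psi$.

For $\nu\in\mathbb C^{\mathcal T}$ with zero sum, let

$$L(\nu,b,\lambda)=\sum_\tau\nu_\tau\log s_\lambda(\tau).$$

The differentials $d_\lambda L$ and $d_bL$ do not depend on the branches of the logarithms. We call $\lambda\in\mathbb P^n$ *critical* for $(\nu,b)$ if $s_\lambda$ has no zero on the support of $\nu$ and $d_\lambda L=0$, that is,

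$$\sum_\tau\nu_\tau\,\frac{s_\mu(\tau)}{s_\lambda(\tau)}=0\qquad\text{for all }\mu\in\mathbb C^{n+1}. \tag{3}$$

A critical point is *nondegenerate* if the Hessian of $L$ on $\mathbb P^n$ is nonsingular there.

Choose $\theta\in\mathbb Z^m$ so that $\tau\mapsto\theta\cdot\tau$ is injective on $\mathcal T+\mathcal T$. For $z\in\mathbb C^*$, let $b(z)\in B$ have $b_w=(z^{w\theta_1},\dots,z^{w\theta_m})$. When working at $b(z)$ we identify $\tau$ with the integer $\theta\cdot\tau$, and we exclude the finitely many $z$ for which two of the numbers $z^\tau$ coincide. Then

$$s_\lambda(\tau)=P(z^\tau),\qquad P(y)=\sum_w\lambda_wy^w .$$

We regard $P$ as having $n$ zeros in $\mathbb P^1$, counted with multiplicity. A dot denotes the derivative of a function of one variable.

**Lemma 3.2.** *Let $b=b(z)$.*

*(a) For $\nu\neq0$, the point $\lambda$ is critical if and only if the zeros of $P$ form a sub-multiset of the zeros on $\mathbb P^1$ of the differential*

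$$\omega_\nu=\sum_\tau\frac{\nu_\tau\,d\zeta}{\zeta-z^\tau}.$$

*(b) Let $U\subset\mathbb C^{\mathcal T}$ be a linear space of vectors with zero sum. For generic $\lambda$, the linear map $\nu\mapsto d_\lambda L$ on $U$ has rank $\min(n,\dim U)$. If $\dim U>n$, then $\lambda$ is a nondegenerate critical point for some $\nu\in U$.*

*Proof.* Let $Q(y)=\sum_w\mu_wy^w$. By the residue theorem, the sum in (3) is minus the sum of the residues of $(Q/P)\omega_\nu$ at the zeros of $P$. The functions $Q/P$ realize all principal parts whose pole orders are bounded by the multiplicities of these zeros. This proves (a).

For generic $\lambda$ the zeros $\zeta_1,\dots,\zeta_n$ of $P$ are local coordinates on $\mathbb P^n$, and

$$L=\sum_j\sum_\tau\nu_\tau\log(z^\tau-\zeta_j).$$

Let $e_\tau\in U^*$ be the functional $\nu\mapsto\nu_\tau$, and put

$$g(\zeta)=\sum_\tau\frac{e_\tau}{\zeta-z^\tau}. \tag{4}$$

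Then $\partial L/\partial\zeta_j=\langle\nu,g(\zeta_j)\rangle$, and the Hessian is diagonal with entries $\langle\nu,\dot g(\zeta_j)\rangle$. The residues of $g$ span $U^*$, so its values do too. This gives the rank.

If $\dim U>n$, then $g$ and $\dot g$ are generically independent. Hence for generic $\zeta_1,\dots,\zeta_n$, no $\dot g(\zeta_j)$ lies in the span of $g(\zeta_1),\dots,g(\zeta_n)$. A generic $\nu$ annihilating that span has the required property. □

### 3.2 Proof of Theorem 3.1

**Dimension.** Let $p$ be a smooth point of $M$. A tangent vector lies in the kernel of $d\Psi$ precisely when $db=0$ and $d\log p=d\log s_\lambda(t)$ modulo constants. So the kernel is isomorphic to the annihilator, in the tangent space of $\mathbb P^n$, of

$$\{d_\lambda L(\nu,b,\lambda):\nu\in t_*N_p\}.$$

Its dimension is always at least $\max(0,n-l_t)$. Lemma 3.2(b) shows that this value is attained, so it is the generic value. By generic smoothness, (2) generically has this dimension and is smooth at the positive point $\mu=(1,\dots,1)$. It is defined over $\mathbb R$, so its positive part has the same dimension. This proves (i) for both models.

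**The reflected solution.** Suppose that the pair is reflective, and consider the adjacent-categories model. Put $\lambda^*_w=\lambda_{n-w}b_1^{(n-w)c}$. Then

$$s_{\lambda^*}(\tau)=b_1^{n\tau}s_\lambda(c-\tau), \tag{5}$$

so $\rho=s_{\lambda^*}/s_\lambda$ satisfies $\rho(\tau)\rho(c-\tau)=b_1^{nc}$. By Lemma 2.2, $\lambda^*$ gives a positive point of the fibre, and generically $\lambda^*\ne\lambda$ in $\mathbb P^n$. This proves the negative part of (iv) and supplies the second point in (iii).

From now on $l_t\ge n+1$, so $\Psi$ is generically finite onto its image. The remaining assertions say that its degree is at most two in the binary reflective case, and is one in the other cases still under consideration. Suppose, for a contradiction, that the degree is larger.

**Step 1: two critical points with the same derivative.** By Lemma A.1, the Zariski closure of $\bigcup_pt_*N_p$ is a linear space $V$ with a basis of integer vectors. We have $\dim V\ge l_t\ge n+1$. Let $\mathcal T_0$ be the union of the supports of the vectors in $V$, so that $|\mathcal T_0|\ge n+2$.

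Consider the pairs $(b,\lambda)$ for which $s_\lambda$ has no zero on $\mathcal T_0$ and $\nu\mapsto d_\lambda L$ has rank $n$ on $V$. The kernels of these maps form a vector bundle $\bar I$, which is irreducible of dimension $\dim V+\dim B$. Let $I\subset\bar I$ be the open set of triples $(\nu,b,\lambda)$ such that:

- $\nu_\tau\ne0$ for every $\tau\in\mathcal T_0$;
- any $n+1$ rows of the matrix $(b_w^\tau)_{\tau\in\mathcal T_0,\,w}$ are linearly independent;
- the critical point $\lambda$ is nondegenerate.

The set $I$ contains points with $b=b(z)$ for which $P$ has distinct finite zeros. To see this, apply Lemma 3.2(b) to $V$, note that the matrix is a Vandermonde matrix, and perturb $\nu$ using the implicit function theorem.

A *twin* of $(\nu,b,\lambda)\in I$ is a critical point $\lambda'\ne\lambda$ for $(\nu,b)$ such that

$$d_bL(\nu,b,\lambda')=d_bL(\nu,b,\lambda). \tag{6}$$

We add a requirement in each of two cases. In the binary reflective case we require $\lambda'\ne\lambda^*$. If $\dim V=n+1$ we require

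$$\prod_\tau\big(s_{\lambda'}(\tau)/s_\lambda(\tau)\big)^{u_\tau}=\kappa_u \tag{7}$$

for each $u$ in an integer basis of $V$, where the non-zero constants $\kappa_u$ are chosen below.

We claim that every point of $I$ has a twin. There is a smooth dense open set $\mathcal P^\circ\subset\mathcal P$, consisting of whole fibres, on which $\dim t_*N_p=l_t$ and $\Psi$ is an unramified covering of its smooth image. By the assumption on the degree, near any point of $\mathcal P^\circ$ there is a local biholomorphism $(p,b,\lambda)\mapsto(p',b,\lambda')$ with

$$p/s_\lambda(t)=p'/s_{\lambda'}(t)\quad\text{in }\mathbb T. \tag{8}$$

Here $\lambda'\ne\lambda$, and also $\lambda'\ne\lambda^*$ in the binary reflective case.

Take $\tilde\nu\in N_p$ such that $\lambda$ is critical for $\nu=t_*\tilde\nu$. Pairing $\tilde\nu$ with the logarithmic differential of (8) gives, at the point in question,

$$-d_bL(\nu,b,\lambda)=\tilde\nu\cdot d\log p'-d_{\lambda'}L(\nu,b,\lambda')-d_bL(\nu,b,\lambda').$$

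The variables $(p',b,\lambda')$ vary independently in $M\times B\times\mathbb P^n$. Hence $\lambda'$ is critical and (6) holds.

The triples obtained in this way are Zariski dense in $\bar I$. Indeed, consider the quadruples $(p,b,\lambda,\tilde\nu)$ with $p$ smooth, $\dim t_*N_p=l_t$, $d\Psi$ injective, $\tilde\nu\in N_p$, and $\lambda$ critical for $t_*\tilde\nu$. They form an irreducible vector bundle which maps to $\bar I$. By Lemma 3.2(b) and the implicit function theorem, the closure of its image in $V\times B$ contains $t_*N_p\times B$ for each such $p$. It is therefore all of $V\times B$. Comparing dimensions, the bundle dominates $\bar I$, and so does its part over $\mathcal P^\circ$.

If $\dim V=n+1$, then $t_*N_p=t_*N_{p'}=V$. In this case hold $p$ fixed and vary $(b,\lambda)$ in a small ball. By (8), every $u\in V=t_*N_{p'}$ annihilates $d\log(s_{\lambda'}/s_\lambda)$. So the left side of (7) is constant on the ball, and we define $\kappa_u$ to be its value. The part of $\bar I$ over this ball is again Zariski dense.

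In all cases, then, a dense subset of $I$ has twins. By Lemma A.2 the set of points with a twin is Zariski closed in $I$. This proves the claim.

**Step 2: specializing the slopes.** Take $b=b(z)$, define $e_\tau\in V^*$ and $g$ as in (4) with $U=V$, and put

$$f(y)=\sum_\tau e_\tau y^\tau .$$

Since $f(1)=0$, for large $\zeta$ we have

$$\zeta^2g(\zeta)=f(z)+f(z^2)\zeta^{-1}+f(z^3)\zeta^{-2}+\cdots. \tag{9}$$

Choose a small polydisc $\Omega_1\times\Omega_2\subset V\times\mathbb C^*$ with the following properties. The zeros of $\omega_\nu$ are holomorphic functions $\zeta_j(\nu,z)\ne0,\infty$ of constant multiplicity. A set $S=\{\zeta_1,\dots,\zeta_n\}$ of them defines a point of $I$ throughout. Each vector $g(\zeta_j)$ is either identically zero or nowhere zero. Such a polydisc exists near the points of $I$ found above, since we need only avoid proper analytic subsets.

A zero with $g(\zeta_j)\equiv0$ does not depend on $\nu$. We call the other zeros *moving*. Differentiating $\langle\nu,g(\zeta_j)\rangle=0$ in $\nu$ shows that a moving zero is simple and has $d_\nu\zeta_j\ne0$. The members of $S$ are moving, and their vectors $g(\zeta_j)$ are independent.

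By Lemma 3.2(a), a twin is given by a sub-multiset $S'\ne S$ of $n$ zeros. In the binary reflective case the zero corresponding to $\lambda^*$ is also excluded. There are finitely many choices, and (6) and (7) are analytic conditions. So one choice of $S'$ gives a twin on the whole polydisc.

Let $G(\zeta)=\sum_\tau e_\tau\log(z^\tau-\zeta)$, and consider the difference of critical values

$$\Phi(\nu,z)=\Big\langle\nu,\ \sum_{S}G(\zeta_j)-\sum_{S'}G(\zeta_j)\Big\rangle .$$

By criticality, the variation of the $\zeta_j$ contributes nothing to the first derivatives of $\Phi$. Thus (6) gives $\partial\Phi/\partial z=0$, while $\partial\Phi/\partial\nu=\sum_SG(\zeta_j)-\sum_{S'}G(\zeta_j)$. Differentiating once more in $\nu$, the $V^*$-valued differential

$$H=\sum_Sh_j-\sum_{S'}h_j,\qquad h_j=g(\zeta_j)\,d_\nu\zeta_j, \tag{10}$$

does not depend on $z$. If $\dim V=n+1$, then (7) says that $\partial\Phi/\partial\nu$ is constant, so $H=0$.

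The entries of $H$ are algebraic functions of $\nu$. So there is a hypersurface $\Sigma\subset V$, independent of $z$, outside which all branches of $H$ are holomorphic.

Let $C_z\subset\mathbb P(V^*)$ be the projective curve parameterized by $g$. It spans $\mathbb P(V^*)$. Suppose $\dim V\ge3$. Then the closure of the set of tangent hyperplanes to $C_z$ is an irreducible hypersurface $C_z^\vee\subset V$, which determines $C_z$ by biduality [10, Chapter 1].

Only finitely many $z$ have $C_z^\vee\subset\Sigma$. Otherwise infinitely many of the $C_z$ would be the same curve, and the rational map $(\zeta,z)\mapsto[g(\zeta)]$ would take all its values in that curve. But by (9) and Lemma A.3 with $k=2$, this map has rank two at $\zeta=\infty$ for generic $z$.

Now fix a transcendental $z\in\Omega_2$ such that $C_z^\vee\not\subset\Sigma$ if $\dim V\ge3$, and such that

$$f(z),\ f(z^2),\ \dots,\ f(z^n),\ \dot f(z)\quad\text{are linearly independent.} \tag{11}$$

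Lemma A.3 shows that this is possible. By Lemma A.4 we can write $S'=\{\zeta'_1,\dots,\zeta'_n\}$ so that

$$g(\zeta_j)\,d\zeta_j=g(\zeta_j')\,d\zeta_j'\qquad(j=1,\dots,n)$$

as differentials in $\nu$.

**Step 3: the reflection.** Since $S'\ne S$, some $\zeta'_j$ differs from $\zeta_j$. By Lemma A.5, with $c=\min\mathcal T_0+\max\mathcal T_0$, we have $e_{c-\tau}=e_\tau$ for all $\tau$, and

$$\zeta'_j=z^c/\zeta_j\qquad\text{whenever }\zeta'_j\ne\zeta_j. \tag{12}$$

Because $\theta$ is injective on $\mathcal T+\mathcal T$, this symmetry of the integers $\theta\cdot\tau$ comes from a symmetry of the original covariates. So $(\mathcal M_X,t)$ is reflective. This is a contradiction in every non-reflective case, and completes (iv).

If $n=1$, then $\lambda=[-\zeta_1:1]$ and $\lambda^*=[z^c:-\zeta_1]$. So (12) says that $\lambda'=\lambda^*$, which was excluded. This completes (iii).

**Step 4: three or more levels.** It remains to treat the logistic model with $n\ge2$, in which $b_0$ can be varied on its own. Apply (6) to the variation $b_0=(y^{\theta_1},\dots,y^{\theta_m})$ at $y=1$. This gives $\langle\nu,K(\zeta)-K(\zeta')\rangle=0$, where

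$$K(\zeta_1,\dots,\zeta_n)=\sum_\tau\tau e_\tau\prod_{j=1}^n(1-z^\tau/\zeta_j)^{-1}.$$

The zeros in $S$ are simple. So as $\nu$ ranges over $\Omega_1$, the points $(\nu,\zeta_1,\dots,\zeta_n)$ fill an open subset of the vector bundle defined by $\langle\nu,g(\zeta_j)\rangle=0$ for $j\le n$. It follows that

$$\big(K(\zeta)-K(\zeta')\big)\wedge g(\zeta_1)\wedge\dots\wedge g(\zeta_n)=0 \tag{13}$$

on an open subset of $\mathbb C^n$, and hence identically. Here $\zeta'$ is obtained from $\zeta$ by reflecting a fixed non-empty set of coordinates as in (12).

Put $\zeta_j=1/(j\epsilon)$ and let $\epsilon\to0$. The symmetry $e_{c-\tau}=e_\tau$ and the identity $\sum e_\tau=0$ give $\sum\tau e_\tau=0$. Therefore

$$K(\zeta)=\tfrac12n(n+1)\,\epsilon\,z\dot f(z)+O(\epsilon^2).$$

A reflected coordinate contributes the factor $-j\epsilon z^{c-\tau}+O(\epsilon^2)$ to the product in $K(\zeta')$. If two or more coordinates are reflected, then $K(\zeta')=O(\epsilon^2)$. If only the $j$th is reflected, then

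$$K(\zeta')=j\epsilon\,\big(z\dot f(z)-cf(z)\big)+O(\epsilon^2).$$

Since $n\ge2$, we have $j<n(n+1)/2$. So in both cases $(K(\zeta)-K(\zeta'))/\epsilon$ tends to a non-zero multiple of $\dot f(z)$ plus a multiple of $f(z)$.

By (9) and the Vandermonde determinant, the span of the $g(\zeta_j)$ tends to the span of $f(z),\dots,f(z^n)$. Thus (13) contradicts (11). This proves (ii). □

## 4 The Boundary Case

When $d_w=l_t+1$ the fibre is generically finite, but its size cannot be bounded in terms of the covariates and the numbers of levels. The extra constraint in Theorem 3.1 is therefore needed.

**Proposition 4.1.** *Suppose that $d_x>d_w$ and that $t$ takes at least $d_w$ values. For every $k$ there is an irreducible $\mathcal M_X$ with $l=l_t=d_w-1$ for which the fibre has at least $k$ points on a non-empty open subset of $\mathcal M$.*

*Proof.* Choose $\beta$ with $\beta\cdot\tau$ injective on $\mathcal T$. The distributions $p(x\mid w)\propto e^{w\beta\cdot t(x)}$ are the vertices of an $n$-simplex, and any positive mixing weights give a conditional of the form (1).

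Take affine coordinates $u_1,\dots,u_{d_x-1}$ centred inside this simplex, in which its affine span is $\{u_i=0:i>n\}$. For small $\epsilon>0$, define $\mathcal M_X$ by

$$u_2=\dots=u_n=0,\qquad u_{n+1}=\prod_{i=1}^k(u_1-i\epsilon).$$

This variety is smooth and irreducible of codimension $n$. It meets the interior of the simplex transversally in $k$ points, and these intersections persist when $p(x\mid w)$ is perturbed. Transversality also makes $d\Psi$ injective, so $l_t=n$. □

In the setting of [9] the boundary case can be settled too.

**Corollary 4.2.** *Let $p(w\mid x)$ be unrestricted. Then $\mathcal M$ is generically identifiable if and only if either $d_w\le l$, or $d_w=l+1$ and $\mathcal M_X$ can be defined by linear equations.*

*Proof.* Take $t(x)$ to be the indicator vector of $x$, so that $l_t=l$. A vector $c$ is a sum of two indicator vectors in at most one way, so reflectivity forces $l\le1$. Theorem 3.1 now deals with every case except $d_w=l+1$.

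In that case, if $\mathcal M_X$ is linear, the fibre is convex and generically finite, so it is generically a point.

If $\mathcal M_X$ is not linear, it is not contained in the affine tangent space at any smooth point. By irreducibility there are smooth points $p,p'\in\mathcal M_X$, neither lying in the tangent space at the other. Extend $p'-p$ to a basis of a common complement of the two tangent spaces. This gives an affine $l$-plane meeting $\mathcal M_X$ transversally at $p$ and $p'$.

In this plane choose a thin $l$-simplex of positive distributions whose interior contains both points, and take its vertices as the tables $p(x\mid w)$. The two solutions persist under perturbation, so identifiability is not generic. □

## 5 Independences

**Corollary 5.1.** *Let $X=(X_1,X_2,X_3)$, where $X_i$ takes $d_i$ distinct numerical values, and let $\mathcal M_X$ be defined by $X_1\perp\!\!\!\perp X_2\mid X_3$. Suppose the covariates include the three linear terms $x_1,x_2,x_3$. If*

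$$d_w\le(d_1-1)(d_2-1)d_3,$$

*then both the logistic and the adjacent-categories model are generically identifiable.*

*Proof.* The map $t$ is injective, so $l_t=l=(d_1-1)(d_2-1)d_3\ge2$. The space $N_p$ contains the log odds ratio contrast of every $2\times2$ rectangle within a level of $X_3$. Reflectivity would force all these rectangles to have the same centre. This is impossible if $d_1\ge3$, $d_2\ge3$ or $d_3\ge2$. □

Marginal independence is the case $d_3=1$.

**Example 5.2.** Suppose a genotype with three levels is independent of a binary exposure, and a binary disease follows a logistic regression with linear main effects only. Case-control data then generically determine the whole joint distribution. In the absence of confounding, they therefore determine the causal risk difference and risk ratio of the exposure.

**Example 5.3.** In Example 1.1, the contrast for each stratum is symmetric under $t\mapsto-t$. So for $d_3\ge2$ the two solutions found there are generically the only ones. By Corollary 5.1, adding a linear term in $x_3$ makes the solution generically unique. Thus the smaller regression model lies wholly inside the exceptional set of the larger one.

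## 6 Discussion

Theorem 3.1 is applied by computing the logarithmic gradients of the marginal constraints and summing them over the level sets of $t$. Their generic rank is $l_t$. If $l_t\geq1$, the only possible centre of a reflection is the centroid of their joint support, so reflectivity can be checked directly.

All the conclusions are generic and concern the population distribution. Example 5.3 shows that the exceptional set can contain submodels of practical interest, and estimation may be unstable near it. We have not classified the restricted logistic models that are identifiable at the boundary $d_w=l_t+1$. Nor do the results cover other link functions, for which reweighting the outcome generally takes $p(w\mid x)$ outside the regression model.

## A Proofs

### A.1 Conormal Vectors and Critical Points

**Lemma A.1.** *The Zariski closure of $\bigcup_pN_p$, taken over any dense open set of smooth points of $M$, is a linear space defined over $\mathbb Q$. It does not depend on the open set.*

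*Proof.* The pairs $(p,\nu)$ with $p$ smooth and $\nu\in N_p$ form an irreducible vector bundle of dimension $\dim\mathbb T$. So the closure $\mathcal V$ of its projection to the second factor is an irreducible cone, independent of the open set. The form $\nu\cdot d\log p$ vanishes on the bundle, and hence so does $\sum_xd\nu(x)\wedge d\log p(x)$.

Over a smooth dense open subset of $\mathcal V$ the projection is a submersion. Let $Z\subset\mathbb T$ be the closure of a component of the fibre over such a point $\nu$. The vanishing of the two-form shows that, in logarithmic coordinates, the tangent spaces of this fibre lie in the annihilator $A_\nu$ of the tangent space of $\mathcal V$ at $\nu$. They equal $A_\nu$, by comparing dimensions.

So $Z$ is invariant under $\exp A_\nu$. Its stabilizer in $\mathbb T$ is an algebraic subgroup of dimension at most $\dim Z=\dim A_\nu$, and therefore has Lie algebra $A_\nu$. Algebraic subgroups of a torus are defined by monomial equations, so $A_\nu$ is defined over $\mathbb Q$.

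The space $A_\nu$ varies continuously over a connected set and has only countably many possible values, so it is constant. Hence the cone $\mathcal V$ has a constant rational tangent space, and is equal to it. □

**Lemma A.2.** *The set of points of $I$ that have a twin is Zariski closed in $I$.*

*Proof.* Let $J\subset I\times\mathbb P^n$ be the constructible set of points paired with a twin. It suffices to show that $J$ is closed in the usual topology. It is then Zariski closed, and so is its image under the proper projection to $I$.

Suppose that points of $J$ converge to $(\nu,b,\lambda,\lambda')$, with $(\nu,b,\lambda)\in I$. Let $A$ be the set of zeros of $s_{\lambda'}$ in $\mathcal T_0$. By the definition of $I$, we have $|A|\le n$, and the rows of $(b_w^\tau)$ indexed by $A$ are independent.

Suppose $\tau_0\in A$. Along the sequence we can choose bounded vectors $\mu$ such that $s_\mu(\tau_0)=1$ and $s_\mu=0$ on the rest of $A$. In equation (3) for the twin, the term $\tau_0$ is then unbounded, because $\nu_{\tau_0}\ne0$, while the other terms are bounded. This is impossible, so $A$ is empty. Criticality and the equations (6) and (7) now pass to the limit.

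Since $\lambda$ is nondegenerate, the implicit function theorem gives only one nearby critical point for nearby $(\nu,b)$. Hence $\lambda'\ne\lambda$. In the binary reflective case, (5) shows that the automorphism $\lambda\mapsto\lambda^*$ of $\mathbb P^1$ preserves $d_\lambda L$. So $\lambda^*$ is also a nondegenerate critical point, and the same argument gives $\lambda'\ne\lambda^*$. □

### A.2 Zeros of Logarithmic Differentials

We use the notation of Step 2, and set $e_\tau=0$ for integers $\tau\notin\mathcal T_0$.

**Lemma A.3.** *If $1\le k<\dim V$, then $f(z),f(z^2),\dots,f(z^k),\dot f(z)$ are linearly independent for all but finitely many $z$.*

*Proof.* The functions $\epsilon\mapsto\sum_\tau\nu_\tau e^{\epsilon\tau}$, for $\nu\in V$, form a space of dimension $\dim V$, and all vanish at zero. Choose $k+1$ of them of the form $\phi_i(\epsilon)=\epsilon^{r_i}+O(\epsilon^{r_i+1})$, with distinct $r_i\ge1$. The determinant with rows $(\phi_i(\epsilon),\dots,\phi_i(k\epsilon),\epsilon\dot\phi_i(\epsilon))$ is

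$$\epsilon^{\sum r_i}\Big\{\det\big(1,2^{r_i},\dots,k^{r_i},r_i\big)_i+O(\epsilon)\Big\}.$$

A non-trivial real combination of the functions $1,2^r,\dots,k^r,r$ has at most $k$ real zeros. This is clear if it is affine in $r$. Otherwise its second derivative is a non-trivial combination of $k-1$ exponentials, which has at most $k-2$ zeros, and Rolle's theorem applies.

So the determinant in braces is non-zero. Hence some maximal minor of the given vectors is a non-zero Laurent polynomial in $z$. □

**Lemma A.4.** *For the value of $z$ fixed in Step 2, there is a bijection from $S$ to $S'$ that preserves the differentials $h_j$ in (10).*

*Proof.* Let $\delta$ be the degree of $C_z$. As $C_z$ spans $\mathbb P(V^*)$, we have $\delta\ge\dim V-1\ge n$. For generic $\nu$, divide the moving zeros into $\delta$ *blocks* according to their images in $C_z$. The members of $S$ lie in different blocks. For a block $E$, let $H_E$ be the contribution of $E$ to (10). It takes values in the line spanned by $g(\zeta_j)$, for $\zeta_j\in E$.

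Suppose first that $\delta=n$. Then $\dim V=n+1$, so $H=0$. The blocks are those of the members of $S$, and their lines are independent. So every $H_E$ vanishes. Each block must then contain a member of $S'$, necessarily exactly one, and the result follows.

Now suppose $\delta>n$. Then $C_z$ is not a line, so $\dim V\ge3$. Analytic continuation in $\nu$ permutes the moving zeros and preserves the partition into blocks. We need two facts about this action.

First, it is transitive on ordered pairs of zeros in different blocks. Indeed, the triples $(\nu,\zeta,\tilde\zeta)$ with $g(\zeta),g(\tilde\zeta)$ independent and annihilated by $\nu$ form a vector bundle over an irreducible surface, and hence an irreducible variety.

Second, a small loop around a generic point of $C_z^\vee$ exchanges two blocks and fixes all the other zeros. By biduality, a generic tangent hyperplane is tangent at only one point. It also avoids any given finite subset of $C_z$, since $C_z^\vee$ is not a hyperplane. In particular it avoids the singular points of $C_z$ and the branch values of $\mathbb P^1\to C_z$. The tangency is simple, because $g,\dot g,\ddot g$ are generically independent. So the loop exchanges the two intersection points near the tangency, and with them their blocks. The other moving zeros are holomorphic near that hyperplane.

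Since $C_z^\vee\not\subset\Sigma$, such a loop and all its conjugates fix $H$. Now take zeros $\zeta_i\in E$ and $\zeta_j\in E'$ in different blocks. By the two facts, some conjugate $\sigma$ sends $\zeta_i$ to $\zeta_j$, exchanges $E$ and $E'$, and fixes the other zeros. The lines of $E$ and $E'$ are distinct, so $\sigma H=H$ implies

$$\sigma H_E=H_{E'}. \tag{14}$$

Suppose some block $E$ contains $\zeta_i\in S$ but no member of $S'$. Then $H_E=h_i$. By (14), $H_{E'}=h_j$ for every other block $E'$ and every $\zeta_j\in E'$. So the non-zero differentials $h_j$ within $E'$ are all equal, and $|S\cap E'|-|S'\cap E'|=1$. Thus every block meets $S$, contradicting $\delta>n$.

Hence each of the $n$ blocks meeting $S$ also meets $S'$, and this accounts for all of $S'$. Some block meets neither, and has $H_E=0$. By (14), every $H_E$ vanishes, which is the assertion. □

**Lemma A.5.** *Let $z$ be transcendental and $\dim V\ge2$. Suppose that $\zeta$ and $\zeta'$ are distinct non-constant holomorphic functions on a polydisc, with $g(\zeta)\,d\zeta=g(\zeta')\,d\zeta'$. Put $c=\min\mathcal T_0+\max\mathcal T_0$. Then $\zeta\zeta'=z^c$, and $e_{c-\tau}=e_\tau$ for all $\tau$.*

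*Proof.* Let $g_1,g_2,\dots$ be the coordinates of $g$ in a basis, and put $\psi=g_2/g_1$, which is non-constant. Consider the field of rational functions $\phi$ with $\phi(\zeta)=\phi(\zeta')$. It contains $\psi$. Dividing the hypothesis by $d\psi(\zeta)=d\psi(\zeta')$ shows that it also contains each $g_i/\dot\psi$. It does not contain the identity function.

By Lüroth's theorem this field is $\mathbb C(R)$, for a rational function $R$ of degree $k\ge2$. The differential $\omega=g(y)\,dy=(g/\dot\psi)\,d\psi$ is therefore the pullback under $R$ of a rational differential $\bar\omega$.

The poles $z^\tau$, $\tau\in\mathcal T_0$, of $\omega$ are exactly the preimages of the poles of $\bar\omega$. The residues of $\bar\omega$ span $V^*$ and sum to zero, so it has at least three poles. The fibres of $R$ over these poles define multisets $A_1,A_2,A_3,\dots$ of $k$ integers each, whose supports partition $\mathcal T_0$. The polynomials

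$$\Pi_i(y)=\prod_{a\in A_i}(y-z^a)$$

belong to a pencil, so any three are linearly dependent. This dependence is expressed by the vanishing of Laurent polynomials in $z$ with integer coefficients. Since $z$ is transcendental, it persists when $z$ is replaced by $e^{2\epsilon}$, for small real $\epsilon\ne0$.

Call a function *constant on $A_3$* if, after subtracting a constant, it vanishes at each point of $A_3$ to at least the multiplicity of that point. Among functions holomorphic near $A_3$, this property is preserved by sums, products, locally uniform limits and composition with holomorphic functions. Substituting $y=e^{2\epsilon u}$ in $\Pi_1/\Pi_2$, the linear dependence shows that

$$\Xi_\epsilon(u)=\frac{\prod_{a\in A_1}\sinh\epsilon(u-a)}{\prod_{a\in A_2}\sinh\epsilon(u-a)}$$

is constant on $A_3$. The same is therefore true of its limit $\Xi_0$ as $\epsilon\to0$, which is non-zero on $A_3$, and of

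$$\log\frac{\Xi_\epsilon(u)}{\Xi_0(u)}=\sum_{j\ge1}\gamma_j\,\epsilon^{2j}D_{2j}(u),\qquad D_i(u)=\sum_{a\in A_1}(u-a)^i-\sum_{a\in A_2}(u-a)^i .$$

Here $\gamma_j$ is the coefficient of $x^{2j}$ in $\log(\sinh x/x)$. By the product formula for $\sinh$,

$$\gamma_j=\frac{(-1)^{j-1}}{j}\sum_{i\ge1}(\pi i)^{-2j}\ne0 .$$

So every $D_{2j}$ is constant on $A_3$. It follows that each $D_{2j}$ is either a constant polynomial or has degree at least $k$.

Let $r\ge1$ be the least integer for which the $r$th power sums of $A_1$ and $A_2$ differ. Then $D_i$ has degree $i-r$ for $i\ge r$. If $r$ were odd, $D_{r+1}$ would have degree one, contradicting $k\ge2$. So $r$ is even, and $D_{r+2}$ has degree two, which forces $k=2$. Also $r\ge2$, so $A_1$ and $A_2$ have the same sum.

This applies to any two of the fibres. So every $A_i$ is a pair, and all the pairs have the same sum, which must be $c$. Thus every $\Pi_i$ is a monic quadratic with constant term $z^c$, and

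$$\mathbb C(R)=\mathbb C(\Pi_1/\Pi_2)=\mathbb C(y+z^c/y).$$

Since $R(\zeta)=R(\zeta')$ and $\zeta\ne\zeta'$, we get $\zeta\zeta'=z^c$. Finally, $\omega$ is invariant under $y\mapsto z^c/y$, and comparing its residues gives $e_{c-\tau}=e_\tau$. □
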